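# AN EXAMPLE OF LEARNING AND FORGETTING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals choose in turn between two actions, seeing only how many predecessors chose each. Smith and Sørensen (1994) showed by example that learning can still be complete. We find how far this extends when signals are conditionally independent but of unequal, known quality. If their signal goes only to individuals 1, 10, 100, …, and the uninformed toss a coin when indifferent, learning fails. In general, experts arriving at a set $E$ of dates guarantee complete learning, whatever the signals, if and only if $\sum_{n\in E}1/n$ diverges. The counterexamples for this threshold have atomless, unbounded private beliefs and a unique equilibrium. In a variant with uninformed individuals, every point of $[0,1]$ is a limit point of the public belief, with probability as near one as desired.

## 1. INTRODUCTION

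A line of individuals must decide whether to invest in a project of unknown quality. Each has a private signal and some knowledge of earlier decisions. When the ordered history is visible, bounded signals can produce a wrong herd, as in Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992), while unbounded signals lead to the truth (Smith and Sørensen (2000)). The public belief is then a martingale, and so it always converges.

Smith and Sørensen (1994) (hereafter SS) replace the history by the number of past investors. Information can now be lost. They nevertheless prove complete learning for one signal distribution, using a supermartingale, and conjecture that the order of decisions is immaterial to complete learning for any unbounded signal.

Later work on identically distributed signals supports this view. Anyone who sees the count can imitate a random predecessor, and then improve on her. Versions of this *improvement principle* appear in Banerjee and Fudenberg (2004), Acemoglu, Dahleh, Lobel and Ozdaglar (2011), Monzón and Rapp (2014), and Smith and Sørensen (2020). With unbounded beliefs it gives learning in probability, and Zhao (2026) has extended it to garbled records. Counts do have peculiarities: Callander and Hörner (2009) show that it can be rational to follow the minority, and Larson (2015) finds slow learning from a summary statistic in a normal model. Neither exhibits the recurrent loss of knowledge studied here.

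We keep the states, payoffs and observations of SS, and let the signal distribution depend on the individual. Roughly, *experts* are individuals whose signals are uniformly valuable at each interior belief. With the ordered history, any infinite set of experts yields complete learning. With counts, we show the following.

1. The example of SS fails once it is diluted with uninformed individuals who break ties by coin tosses. With chance $1-2/\pi$, the public belief returns exactly to the prior infinitely often (Proposition 1).

2. Experts at dates $E$ guarantee complete learning exactly when $\sum_{n\in E}1/n=\infty$ (Propositions 2 and 3). So the primes suffice and the squares do not. The failure needs no ties, and occurs even though the experts become nearly infallible.

3. For experts who know the state and arrive at least three dates apart, a product formula gives the worst error over all equilibria and all signals of the others, up to a factor of 3 (Proposition 4).

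4. Beliefs need not converge at all. In a society with a unique equilibrium, no nonconstant, nonnegative, continuous function of the public belief is a supermartingale (Proposition 5).

The main result is the construction behind the second item. The sufficiency of a divergent sum rests on the improvement principle, which values the whole count at one random observation. One might expect this to be wasteful. We show that it gives the exact threshold. All our counterexamples use unequal signals, and none contradicts the conjecture of SS for identical ones.

## 2. THE EXAMPLE

### 2.1 Private Information and Public Beliefs

The states $H$ and $L$ are equally likely. Individuals $n=1,2,\ldots$ either *invest*, which is correct in $H$, or *decline*, which is correct in $L$. Their signals are independent given the state, with commonly known distributions that may depend on $n$. Individual $n$ knows her position and sees the number $K_n\in\{0,\ldots,n-1\}$ of predecessors who invested. In an *equilibrium*, each minimizes her chance of a mistake, possibly randomizing privately when indifferent.

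Write $h_n(k)=P^H(K_n=k)$ and $l_n(k)=P^L(K_n=k)$. The *public belief* in state $H$ is
$$q_n=\frac{h_n(K_n)}{h_n(K_n)+l_n(K_n)}.$$
Learning is *complete* if, almost surely, $q_n\to1$ in $H$ and $q_n\to0$ in $L$. The counts $0$ and $n-1$ are *unanimous*, and the others are *interior*. An interior count stays interior forever.

Any rule based on $n$'s signal invests with some probabilities $a$ in $H$ and $b$ in $L$. For $h,l\ge0$, maximize over such rules to define
$$G_n(h,l)=\max\,(ha-lb),\qquad g_n(h,l)=G_n(h,l)-(h-l)^+\ge0.$$
The least weighted error $h(1-a)+lb$ equals $\min(h,l)-g_n(h,l)$, so $g_n$ is the value of the signal. Individual $n$ therefore errs with chance $(O_n-V_n)/2$, where
$$O_n=\sum_k\min\{h_n(k),l_n(k)\},\qquad V_n=\sum_k g_n(h_n(k),l_n(k)).$$

The *strength* of her signal is $g_n(1,1)$, the total variation distance between its two conditional laws. The signal is *regular* if the private belief is atomless with support $[0,1]$ in each state. Regular signals are unbounded and never reveal the state. If all signals are regular, ties have probability zero and the equilibrium is unique up to null events.

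An infinite set $E$ is a *set of experts* if
$$\liminf_{n\in E}\,g_n(h,l)>0\quad\text{for all }h,l>0.$$
This holds if the members of $E$ share one signal distribution with unbounded beliefs. It also holds if their strengths tend to 1.

### 2.2 The Dynamics of the Count

It is convenient to follow the gap between the two distributions of the count. For every integer $k$, let
$$D_n(k)=P^H(K_n>k)-P^L(K_n>k).$$

**Lemma 1 (The Gap)** *In every equilibrium, $D_1\equiv0$ and*
$$D_{n+1}(k)=\max\{D_n(k-1),D_n(k)\}+g_n(h_n(k),l_n(k)).\tag{1}$$

*Proof:* The count passes $k$ only when someone sees $k$ and invests. By optimality, $D_{n+1}(k)=D_n(k)+G_n(h_n(k),l_n(k))$. Now use $h_n(k)-l_n(k)=D_n(k-1)-D_n(k)$. ◇

Call date $n$ *flat* if $h_n(k)=l_n(k)$ at every interior count. Equivalently, $D_n$ is constant on $\{0,\ldots,n-2\}$. At a flat date, only unanimity is informative.

### 2.3 A Failure in Closed Form

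In SS, the private belief has distribution function $p^2$ in state $H$ and $2p-p^2$ in state $L$.

**Proposition 1 (Dilution)** *Give this signal to individuals $1,10,100,\ldots$. Let the others have no signal and toss a fair coin when indifferent. Then every date $n$ with $2\cdot10^j\le n\le10^{j+1}$, $j\ge0$, is flat. In each state, with chance $1-2/\pi$, we have $q_n=1/2$ at all sufficiently late such dates.*

*Proof:* An informed individual facing weights $(h,l)$ invests when her private belief exceeds $\bar p=l/(h+l)$. So $a=1-\bar p^2$ and $b=(1-\bar p)^2$, and her signal has value $\min(h,l)^2/(h+l)$.

Let $x_j$ and $y_j$ be the chances in $H$ and $L$ that everyone before date $10^j$ declines. Starting from $x_0=y_0=1$, induction shows that the uninformed copy a unanimous count, that individual $10^j$ uses $\bar p=(2j+1)/(2j+2)$ at count 0, and that
$$y_j=(2j+1)x_j=\prod_{i=1}^j\Big(1-\frac1{4i^2}\Big).$$
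As in SS, Wallis' product gives $y_j\downarrow2/\pi$. By symmetry, the chance of unanimity at date $10^j$, $j\ge1$, is $x_j+y_j\to2/\pi$ in each state. At either unanimous count, the signal of individual $10^j$ has value
$$w_j=\frac{x_j^2}{x_j+y_j}\ge\frac{2/\pi}{(2j+1)(2j+2)}.$$

We prove by induction on $j\ge1$ that date $N=10^j$ is flat, and that each interior count then has probability at most $2w_j$. Dates $2,\ldots,10$ are unanimous with certainty, which starts the induction.

Assume the claim at $N$. Then $g_N\le w_j$ at interior counts, so by (1), $D_{N+1}$ attains its maximum at both $0$ and $N-1$. Until date $10N$ nobody else has a signal. Hence for $N<n\le10N$,
$$D_n(k)=\max\{D_{N+1}(i):\ k-(n-N-1)\le i\le k\}.$$
If $n\ge2N$ and $0\le k\le n-2$, this window contains $0$ or $N-1$. So all dates from $2N$ to $10N$ are flat.

An interior count at date $2N$ is therefore followed by $8N$ fair coin tosses. No value of their sum has probability above $1/\sqrt{8N}$. Thus each interior count at date $10N$ has probability at most $(1-2/\pi)/\sqrt{8N}$. This is at most $2w_{j+1}$ provided
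$$(2j+3)(2j+4)\le\frac4{\pi-2}\sqrt{8\cdot10^j}.$$
At $j=1$ the left side is 30 and the right side exceeds 31. At each later step the left side less than doubles and the right side more than triples. ◇

The uninformed at these dates err with chance tending to $1/2-1/\pi$. The cause is a collision. An informed dissenter from unanimous refusal starts a run of investments, and an informed dissenter from unanimous investment starts a run of refusals. The two histories eventually give the same count, and their evidence cancels. Coin tosses then spread the count so widely that the next informed action is hard to detect.

This example relies on ties and on very sparse experts. We next remove the ties and find exactly how sparse the experts must be.

## 3. CONVERGENCE

### 3.1 Enough Experts

We begin with the easier direction, which adapts the improvement principle.

**Lemma 2 (Sufficiency)** *If $E$ is a set of experts and $\sum_{n\in E}1/n=\infty$, then learning is complete in every equilibrium.*

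*Proof:* For $n\ge2$ let
$$A_n=\frac{\mathbb E^HK_n-\mathbb E^LK_n}{n-1}=\frac1{n-1}\sum_{k=0}^{n-2}D_n(k)\le1-O_n.$$
The chances that $n$ invests in the two states differ by $1-O_n+V_n$. Hence
$$A_{n+1}-A_n=\frac{(1-O_n-A_n)+V_n}{n}.$$
So $A_n$ is nondecreasing and bounded. Since $\sum_E1/n=\infty$, both $1-O_n-A_n$ and $V_n$ vanish along some subsequence of $E$.

Fix $\varepsilon\in(0,1)$. If $\varepsilon l\le h\le l$, then $g_n(h,l)=G_n(h,l)\ge l\,g_n(\varepsilon,1)$. Symmetrically, $g_n(h,l)\ge h\,g_n(1,\varepsilon)$ if $\varepsilon h\le l\le h$. All other counts contribute at most $2\varepsilon$ to $O_n$. Thus for large $n\in E$,
$$O_n\le2\varepsilon+\frac{V_n}{\min\{g_n(\varepsilon,1),g_n(1,\varepsilon)\}}.\tag{2}$$
It follows that $O_n\to0$ along the subsequence, and so $A_n\to1$.

For any $\varepsilon>0$ we can now find $n,k$ with $D_n(k)>1-\varepsilon$. By (1), $D_{n+t}(k)$ and $D_{n+t}(k+t)$ exceed $1-\varepsilon$ for all $t\ge0$. Hence
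$$P^L(K_{n+t}>k)<\varepsilon,\qquad P^H(K_{n+t}\le k+t)<\varepsilon.$$
So almost surely only finitely many individuals err. In state $L$, the count therefore settles at some $k$ with $\lim_n l_n(k)>0$, whereas $h_n(k)\to0$. Thus $q_n\to0$. In state $H$, argue likewise with the number who decline. ◇

For comparison, suppose the ordered history is observed, and define $O_n,V_n$ by summing over histories. Copying one's predecessor gives $O_{n+1}\le O_n-V_n$. So $V_n\to0$, and (2) forces $O_n\to0$ for *any* set of experts. Martingale convergence then yields complete learning.

### 3.2 Too Few Experts

For the converse, we first choose the distributions of the count and then find signals that produce them.

A *profile* for date $n$ is a pair $\pi=(h,l)$ of strictly positive probability vectors on $\{0,\ldots,n-1\}$. Let $\pi'=(h',l')$ be a profile for date $n+1$. For $0\le k\le n-1$, put
$$u_k=\sum_{i\le k}(h_i-h_i'),\quad v_k=\sum_{i\le k}(l_i-l_i'),\quad a_k=\frac{u_k}{h_k},\quad b_k=\frac{v_k}{l_k},\quad\lambda_k=\frac{h_k}{l_k}.$$
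Then $\pi$ turns into $\pi'$ exactly when, at each count $k$, individual $n$ invests with chances $a_k$ in $H$ and $b_k$ in $L$. Set $a_{-1}=b_{-1}=0$, $a_n=b_n=1$, and
$$\rho_k=\frac{b_k-b_{k-1}}{a_k-a_{k-1}}\qquad(0\le k\le n).$$
Call the pair $(\pi,\pi')$ *strict* if
$$0<a_0<\cdots<a_{n-1}<1\quad\text{and}\quad0<\rho_0<\lambda_0<\rho_1<\cdots<\lambda_{n-1}<\rho_n.\tag{3}$$
Strictness is an open condition on the pair.

**Lemma 3 (Implementation)** *If $(\pi,\pi')$ is strict, there is a regular signal under which optimal behavior turns $\pi$ into $\pi'$.*

*Proof:* By (3), there is a continuous increasing bijection $f:(0,1)\to(0,\infty)$ with $f(a_k)=\lambda_k$ for $0\le k<n$, and with mean $\rho_k$ on each interval $(a_{k-1},a_k)$. Then $\int_0^{a_k}f=b_k$ and $\int_0^1f=1$. Let the signal $s$ be uniform on $(0,1)$ in $H$ and have density $f$ in $L$. It is regular, since the private belief is $1/(1+f(s))$. At count $k$, the individual invests when $f(s)<\lambda_k$, that is, when $s<a_k$. This has chances $a_k$ and $b_k$. ◇

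We now specify flat profiles. Fix $\delta\in(0,1)$ and numbers $\theta_n$, $n\ge3$, with
$$n^{-1/10}\le\theta_n<1,\qquad\sum_n\theta_n/n<\infty.\tag{4}$$
Let $B_2=0$, and for $n\ge3$ let
$$B_n=(1-\delta)\prod_{j\ge n}\Big(1+\frac{\theta_j}{j-2}\Big)^{-1},\qquad m_n=\frac{B_n}{n-2}.$$
Here $B_n$ will be the chance of an interior count. For $n\ge2$ put
$$U_n=1-B_n,\qquad d_n=\delta^2/U_n,\qquad R_n=(U_n-d_n)/2.$$
Then $U_n\downarrow\delta$ and $d_n\uparrow\delta$ strictly, so $R_n>0$. Let $\bar\pi_1$ be the only profile for date 1. For $n\ge2$, let $\bar\pi_n$ be
$$h=(R_n,\,m_n,\ldots,m_n,\,R_n+d_n),\qquad l=(R_n+d_n,\,m_n,\ldots,m_n,\,R_n).$$
The calculations for the next lemma are in the Appendix.

**Lemma 4 (Nearly Flat Profiles)** *For each $n\ge1$, every neighborhood of $\bar\pi_n$ contains a profile $\pi$ such that $(\pi,\bar\pi_{n+1})$ is strict. For $n\ge3$ and interior $k$, the pair $(\bar\pi_n,\bar\pi_{n+1})$ has*
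$$a_k=\frac{\theta_n+c_n}2+(1-\theta_n)\frac k{n-1},\qquad b_k=a_k-c_n,\qquad\text{where }c_n=\frac{\delta^2\theta_n}{U_nU_{n+1}}.\tag{5}$$

Note that $0<c_n<\theta_n$ and $c_n/\theta_n\to1$. So (5) describes an individual who behaves almost as if she learned the state with chance $\theta_n$, and otherwise copied a random predecessor.

**Proposition 2 (Forgetting)** *Let $\delta\in(0,1)$, and let $\gamma_n\in[0,1]$ satisfy $\sum_n\gamma_n/n<\infty$. There are regular signals of strength $\gamma_n+o(1)$ such that, in the unique equilibrium, $q_n\to1/2$ with chance at least $1-\delta$ in each state.*

*Proof:* Put $\theta_n=\max\{n^{-1/10},\min\{\gamma_n,1-1/n\}\}$. This satisfies (4), and $\theta_n-\gamma_n\to0$.

We choose profiles $\pi_n$ inductively, starting from $\pi_1=\bar\pi_1$. Suppose $(\pi_n,\bar\pi_{n+1})$ is strict. By openness, $(\pi_n,\pi)$ is strict for all $\pi$ near $\bar\pi_{n+1}$. Among these, Lemma 4 supplies a $\pi_{n+1}$ for which $(\pi_{n+1},\bar\pi_{n+2})$ is strict as well.

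Each $\pi_n$ can be taken in any preassigned neighborhood of $\bar\pi_n$. By continuity we may therefore arrange that
$$\begin{gathered}\text{all }h_k,l_k,\lambda_k,a_k,b_k\text{ of }(\pi_n,\pi_{n+1})\\ \text{are within }2^{-n}\text{ of those of }(\bar\pi_n,\bar\pi_{n+1}).\end{gathered}\tag{6}$$

Give individual $n$ the signal that Lemma 3 provides for $(\pi_n,\pi_{n+1})$. The equilibrium profiles are then the $\pi_n$. In each state the chance of unanimity is $U_n+o(1)\to\delta$. Once the count is interior, its likelihood ratio stays within $2^{-n}$ of 1, and so $q_n\to1/2$.

Finally, $G_n(h,1)$ is 1-Lipschitz in $h$. By (5) and (6), the strength is
$$G_n(1,1)=G_n(\lambda_1,1)+o(1)=\lambda_1a_1-b_1+o(1)=\gamma_n+o(1).\qquad◇$$

We can now state the threshold.

**Proposition 3 (The Harmonic Threshold)** *For an infinite set $E$ of dates, the following are equivalent.*

(i) $\sum_{n\in E}1/n=\infty$.

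(ii) *Learning is complete in every equilibrium, for all signals that make $E$ a set of experts.*

(iii) *Learning is complete for all regular signals whose strength tends to 1 along $E$.*

*Proof:* Lemma 2 shows that (i) implies (ii), and (iii) is a special case of (ii). If (i) fails, apply Proposition 2 with $\gamma_n=1$ on $E$ and $\gamma_n=0$ elsewhere. Then (iii) fails. ◇

The counterexample chooses everyone's signal. We do not claim that the threshold is the same when all the signal distributions are prescribed, as they are in Proposition 1.

### 3.3 The Worst Rate

When experts know the state, the worst case can also be quantified. Let $e_n$ be the number of members of $E$ before date $n$, and set
$$W_n=n-2e_n,\qquad Q_n=\prod_{j\in E,\ j<n}\Big(1-\frac1{W_j}\Big).$$

**Proposition 4 (Sharp Rate)** *Suppose the members of $E\subseteq\{2,3,\ldots\}$ know the state and are at least three dates apart.*

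(a) *If the others have no signals, there is an equilibrium in which each $n\notin E$ errs with chance exactly $Q_n/2$.*

(b) *For any signals of the others, and in any equilibrium, individual $n$ errs with chance at most $3Q_n/2$.*

*Proof:* By the spacing assumption, the $W_j$ for $j\in E$ are distinct integers, each at least 2, and $W_n\ge1$ for all $n$. Members of $E$ never err, so $K_n\ge e_n$ in $H$ and $K_n\le n-1-e_n$ in $L$. The count thus reveals the state outside the window $[e_n,n-1-e_n]$, which has $W_n$ points.

(a) We maintain $h_n(k)=l_n(k)=Q_n/W_n$ on the window, which is true at $n=1$. An uninformed individual is then indifferent there. Let her invest at its $i$-th point with chance $i/(W_n+1)$, as in Pólya's urn. The window gains a point, and each point has mass $Q_n/(W_n+1)$. No mass enters from outside, since she declines below the window and invests above it.

A member of $E$ shifts $h_n$ up by one and leaves $l_n$ unchanged. The window loses a point, and the mass per point is unchanged. This completes the induction. The uninformed err with chance $O_n/2=Q_n/2$.

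(b) Let $T_n(k)=1-D_n(k)$ and $\tau_n=\min_kT_n(k)$. Investing exactly when $K_n>k$ has error $T_n(k)/2$, so it suffices to prove $\tau_n\le3Q_n$. By (1), $\tau_n$ is nonincreasing.

Let $S_n$ be the sum of the $W_n+1$ terms $T_n(k)$ with $e_n-1\le k\le n-1-e_n$. This range contains a minimizer $k^*$, because $T_n$ is nonincreasing below it and nondecreasing above it.

If $n\notin E$, use (1) to bound $T_{n+1}(k)$ by $T_n(k)$ for $k\le k^*$, and by $T_n(k-1)$ for $k>k^*$. This gives $S_{n+1}\le S_n+\tau_n$. In particular, the average $S_n/(W_n+1)$ does not rise.

If $j\in E$, then $T_{j+1}(k)=T_j(k)-h_j(k)$. Summing over $e_j\le k\le j-1-e_j$ gives
$$S_{j+1}=S_j-T_j(e_j-1)-T_j(j-1-e_j)\le S_j-2\tau_j.$$
As $S_{j+1}\ge W_j\tau_{j+1}$, we get $\tau_{j+1}\le S_j/(W_j+2)$. The next two individuals are not in $E$, so $S_{j+3}\le S_j$, and the average at date $j+3$ is also at most $S_j/(W_j+2)$. The average starts at 1, and therefore
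$$\tau_n\le\prod_{j\in E,\ j<n}\frac{W_j+1}{W_j+2}\le Q_n\prod_{w=2}^\infty\frac{w(w+1)}{(w-1)(w+2)}=3Q_n.\qquad◇$$

For instance, if every $r$-th individual knows the state, with $r\ge3$, the worst error of the others has exact order $n^{-1/(r-2)}$. With the ordered history, nobody would err after date $r$.

## 4. ANY MARTINGALES?

SS rule out several candidate martingales in their example, but the belief in the wrong state remains a conditional supermartingale. In Proposition 2, too, beliefs converge once unanimity ends. We now show that with unequal signals even convergence can fail.

**Proposition 5 (Learning and Forgetting)** *Fix $\delta\in(0,1)$ and an integer $r\ge2$. There is a society in which one individual in every $r$ has a regular signal, the others have none, and almost surely nobody is indifferent, such that in its unique equilibrium:*

(a) *In each state, with chance at least $1-\delta$, every point of $[0,1]$ is a limit point of the public belief.*

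(b) *There is a sequence of blocks of $r$ consecutive individuals whose chances of error tend to 0, while that of the individual just after the block tends to $(1-\delta)/2$.*

*Proof:* Let $\gamma_n=0$ unless $n$ is a power of 2. Along the powers of 2, let $\gamma_n$ take each rational value in $[0,1]$ infinitely often. Take the society constructed in Proposition 2, and call its members *leaders*. After each leader insert $r-1$ uninformed *followers*. Below, $n$ and $K_n$ refer to the original society.

Suppose all earlier followers have copied their leaders. Then leader $n$ sees $rK_n$ and acts as before. Her $i$-th follower sees $rK_n+i$ if she invested and $rK_n$ if she declined. Since $0<i<r$, he learns both $k=K_n$ and her action. His likelihood ratio is
$$\frac{\lambda_ka_k}{b_k}>1\qquad\text{or}\qquad\frac{\lambda_k(1-a_k)}{1-b_k}<1,\tag{7}$$
respectively. The inequalities hold because, in Lemma 3, $f<\lambda_k$ below $a_k$ and $f>\lambda_k$ above it. So he strictly prefers to copy her. By induction, this is the unique equilibrium.

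(a) Condition on the state. Let $X_n=K_n/(n-1)$, and let $I_n$ indicate that leader $n$ invests. Then
$$X_{n+1}-X_n=(I_n-X_n)/n.$$
The deviations of these increments from their conditional means sum to an $L^2$-bounded martingale. Once the count is interior, (5) and (6) bound the conditional means in absolute value by $(\theta_n+2^{-n})/n$, which is summable.

So on the event that unanimity ends, which has chance $1-\delta$, $X_n$ converges almost surely to some $X$. By (6), $X$ is uniform on $[0,1]$ given this event. In particular, $0<X<1$ almost surely.

Fix a rational $\gamma\in(0,1)$. Along the leaders with $\gamma_n=\gamma$, the chances of investing in $H$ and $L$ tend to
$$a=\gamma+(1-\gamma)X,\qquad b=(1-\gamma)X.$$
Both lie in $(0,1)$. By the conditional Borel–Cantelli lemma, these leaders take each action infinitely often. By (7), their followers' public beliefs have the limit points
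$$\frac a{a+b}\qquad\text{and}\qquad\frac{1-a}{2-a-b}.$$
As $\gamma$ runs from 0 to 1, the first moves continuously from $1/2$ to 1, and the second from $1/2$ to 0. The set of limit points is thus dense in $[0,1]$, and it is closed.

(b) Along the leaders with $\gamma_n=1$, the strength tends to 1. Their chance of error vanishes, and their followers copy them. The next leader's strength tends to 0. Since $g(h,l)\le\max(h,l)\,g(1,1)$ for any signal, $V_{n+1}\to0$ along this sequence. By (6), $O_{n+1}=1-d_{n+1}+o(1)\to1-\delta$. Her chance of error therefore tends to $(1-\delta)/2$. ◇

A nonnegative supermartingale converges almost surely. So in this society, no nonconstant continuous $\phi:(0,1)\to[0,\infty)$ turns the public belief into a supermartingale. This holds for every filtration, whether or not we condition on the state. It rules out both likelihood ratios, and also the supermartingale on which the proof of SS rests.

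## A. OMITTED PROOF OF LEMMA 4

We first examine the pair $(\bar\pi_n,\bar\pi_{n+1})$. Drop the subscript $n$, and use primes for date $n+1$.

For $n\ge3$, the definitions give
$$U-U'=\theta m,\qquad m-m'=\sigma m,\qquad\text{where }\sigma=\frac{1-\theta}{n-1}>0.$$
Also, since $d<\delta$, (4) gives
$$R>\frac{1-\delta-B}2\ge\frac B2\sum_{j\ge n}j^{-11/10}\ge5n^{-1/10}(n-2)m>2m.\tag{8}$$

For $n\ge2$, we have $u_0=R-R'$ and $v_0=(R+d)-(R'+d')$. Hence
$$u_0+v_0=U-U',\qquad u_0-v_0=d'-d=\frac{\delta^2}{UU'}(U-U').\tag{9}$$
So $0<v_0<u_0$, and $\rho_0=\lambda_0v_0/u_0$ lies in $(0,\lambda_0)$. The symmetry of the profiles gives
$$(a_{n-1-k},b_{n-1-k})=(1-b_k,1-a_k),\qquad\lambda_{n-1-k}=1/\lambda_k,\qquad\rho_{n-k}=1/\rho_k.$$

CASE 1: $n\le2$.

For $n=1$, we have $a_0=R_2+d_2$ and $b_0=R_2$. So $0<b_0<a_0<1$ and $\lambda_0=1$, which gives (3).

For $n=2$, (8) and (9) give $u_0+v_0=m_3<R_3<R_2$. Thus $a_0+b_0<1$. By symmetry, $a_1-a_0=b_1-b_0>0$, so $\rho_1=1$. As $\lambda_0<1<\lambda_1$, (3) holds again. In both cases take $\pi=\bar\pi_n$.

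CASE 2: $n\ge3$.

By (9), $u_0=m(\theta+c)/2$ and $v_0=m(\theta-c)/2$. For interior $k$ we have $u_k=u_0+k\sigma m$ and $v_k=v_0+k\sigma m$, which proves (5). Since $R>m$, we also have $0<a_0<a_1$ and $0<b_0<b_1$. With symmetry, this proves the first part of (3).

The definition of $c$ gives $d\theta=cU'$. Therefore
$$d\,v_0=\frac{cm(U'-d)}2=cm\Big(R-\frac{\theta m}2\Big).\tag{10}$$

The inequality $\lambda_0<\rho_1$ says that $R(a_1-a_0)<(R+d)(b_1-b_0)$, which rearranges to $c(R-m)<d\,b_1$. This follows from (10), because $b_1>v_0/m$.

The inequality $\rho_1<1$ says that $a_0-b_0<c$. By (8) and (10),
$$a_0-b_0=\frac{u_0-v_0}R+\frac{d\,v_0}{R(R+d)}<\frac{2cm}R<c.$$

Using symmetry, we have shown that
$$0<\rho_0<\lambda_0<\rho_1<1<\rho_{n-1}<\lambda_{n-1}<\rho_n.$$
The remaining terms $\lambda_1,\rho_2,\lambda_2,\ldots,\rho_{n-2},\lambda_{n-2}$ all equal 1. For $n=3$ there is only one such term, and the pair is already strict.

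For $n\ge4$ we separate these terms by perturbing $\bar\pi_n$, holding $\bar\pi_{n+1}=(h',l')$ fixed. Keep the entries at $k=0,1$. For small $\varepsilon\ge0$, and for $k=2,\ldots,n-2$ in turn, set
$$a_k=a_{k-1}+t_k,\qquad b_k=b_{k-1}+\big(1+(2k-3)\varepsilon\big)t_k,$$
$$h_k=\frac{h'_k-u_{k-1}}{1-a_k},\qquad l_k=\frac{l'_k-v_{k-1}}{1-b_k},\qquad u_k=a_kh_k,\qquad v_k=b_kl_k.$$
These formulas respect the identities $u_k=u_{k-1}+h_k-h'_k$ and $v_k=v_{k-1}+l_k-l'_k$. Choose $t_k$ to solve
$$(h'_k-u_{k-1})(1-b_k)-\big(1+(2k-2)\varepsilon\big)(l'_k-v_{k-1})(1-a_k)=0.$$
This equation is linear in $t_k$. At $\varepsilon=0$, the coefficient of $t_k$ is $u_{k-1}-v_{k-1}=cm\ne0$, and the solution is $t_k=\sigma$. By induction on $k$, all these quantities are well defined and continuous for $\varepsilon$ near 0. Finally, choose $h_{n-1}$ and $l_{n-1}$ so that both vectors sum to one.

The resulting profile $\pi$ tends to $\bar\pi_n$ as $\varepsilon\to0$. It has $\lambda_1=1$ and
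$$\rho_k=1+(2k-3)\varepsilon,\qquad\lambda_k=1+(2k-2)\varepsilon\qquad(2\le k\le n-2).$$
For small $\varepsilon>0$, the former equalities are now strict inequalities in the required order. The other inequalities in (3) persist by continuity. Hence $(\pi,\bar\pi_{n+1})$ is strict. ◇
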